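# Total Variation Denoising of Tensors with Unknown Index Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of an $n\times\cdots\times n$ tensor of order $d$ in Gaussian noise of variance $\sigma^2$, when the tensor has total variation $T$ after an unknown reordering of each mode. For every $d\ge3$ we give an estimator that runs in time $O(n^{d+1}\log n)$ and has mean-square error $O(\sqrt{\log n}\,(\sigma Tn^{-d}+\sigma^2n^{-(d-1)/2}))$. At the canonical scaling $T\asymp\sigma n^{d-1}$ this equals, up to a constant, the minimax rate with known orders. The estimator needs no monotonicity, separation or boundedness condition, and does not know $T$. Under the hypergraphic planted clique conjecture, we also determine the optimal polynomial-time risk exponent for every $d\ge2$ and every polynomial scaling of $T/\sigma$. For $d\ge 3$, a computational gap occurs exactly when $T/\sigma$ is polynomially smaller than $n^{(d+1)/2}$.

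## 1 Introduction

Total variation (TV) denoising recovers signals that mix smooth regions, edges and spikes. To apply it, one must know which entries are adjacent. When a tensor is indexed by users, items or genes, the indices arrive in arbitrary order, and adjacency has to be learned from the same noisy data. Efficient methods for such tensors usually assume monotonicity, so that sorting the slices by their means reveals the orders. This paper asks whether the optimal TV rate can be attained efficiently when bounded variation is the only assumption. We show that it can for tensors of order three and higher.

### 1.1 Methodological overview: denoising by masked slice matching

**The model.** Fix $d\ge2$ and let $N=n^d$. We observe
$$Y=\theta+\sigma\xi\in\mathbb R^{[n]^d},$$
where $\xi$ has independent standard normal entries and $\sigma$ is known. Let $\theta_i^{(k)}\in\mathbb R^{n^{d-1}}$ be the slice whose $k$th index is $i$. The smallest grid total variation over all reorderings is
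$$\mathrm{TV}^*(\theta)=\sum_{k=1}^d\ \min_{\pi\in S_n}\ \sum_{a=1}^{n-1}\big\|\theta^{(k)}_{\pi(a+1)}-\theta^{(k)}_{\pi(a)}\big\|_1 .$$
We write $\Theta(T)=\{\theta:\mathrm{TV}^*(\theta)\le T\}$ and $\tau=T/\sigma$. Norms are entrywise unless marked "op", and $\|\cdot\|$ is Euclidean. The *risk* of an estimator is $\mathbb E\|\hat\theta-\theta\|^2$, and its mean-square error (MSE) is the risk divided by $N$. The *canonical scaling* is $\sigma\asymp1$ and $T\asymp n^{d-1}$, where an average fiber has variation of order one.

**The obstacle.** A good order is a short path through the slices in $\ell_1$ distance. Squared Euclidean distances between slices are easy to estimate, but normalized $\ell_1$ distances can in general be estimated only at a logarithmic rate (Cai and Low, 2011). Euclidean distance is a poor substitute, because it cannot tell a few large differences from many small ones.

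**Masked slice matching** (MSM) does not estimate the orders. In each round it assigns a partner to every slice of one mode. It averages the two only at entries where a pilot estimate shows them to be close, and it freezes the other entries at their pilot values. This mask controls the increase in *squared* error by the *$\ell_1$* distance between the true slices. A good assignment therefore exists whenever $\mathrm{TV}^*(\theta)$ is small. We can find an assignment that is nearly as good, because squared error can be estimated.

### 1.2 Related Work and Contributions

With known orders and $d\ge3$, TV denoising has MSE of order $\sqrt{\log n}/n$ at the canonical scaling (Hütter and Rigollet, 2016). Sadhanala et al. (2016) proved that this is minimax and that linear smoothers cannot attain it.

With unknown orders, efficient optimal procedures have relied on additional structure. Flammarion et al. (2019) found statistical rates for permuted matrices with unimodal columns, and gave an efficient estimator for the monotone case. Pananjady and Samworth (2022) attained MSE $1/n$, up to logarithms and in polynomial time, for bounded *isotonic* tensors with $d\ge3$. Lee and Wang (2021) found the minimax rate for permuted Hölder tensors, and their efficient estimator also assumes monotonicity. For networks, Chan and Airoldi (2014) apply TV denoising after sorting by degree. Wei et al. (2018) apply it on a product of nearest neighbor graphs, assuming that the estimated metric separates the latent positions. These works leave open whether bounded variation alone permits efficient estimation at the optimal rate.

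**Contribution 1.** For every $d\ge3$, MSM attains the known-order minimax rate at the canonical scaling, including its logarithmic factor.

MSM uses several existing ideas. Masks computed from a pilot appear in adaptive weights smoothing (Polzehl and Spokoiny, 2000), and repeated pairwise averaging appears in gossip algorithms (Boyd et al., 2006). Zhang et al. (2017) select neighbors through estimated inner products. Splitting a Gaussian observation into independent copies is classical (Nemirovski, 2000).

Padilla et al. (2018) showed that depth-first search turns a connected graph into a chain while at most doubling total variation. Wei et al. (2018) applied this factor by factor to reduce a Cartesian square to a grid. We use that reduction to pass from unknown orders to unknown graphs.

**Contribution 2.** We extend the guarantee to products of unknown connected graphs and to permuted unimodal tensors. With early stopping, MSM is also minimax for permuted Lipschitz tensors with $d\ge4$, without monotonicity.

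Computational barriers are known for planted submatrices (Ma and Wu, 2015; Brennan et al., 2018), planted subtensors (Luo and Zhang, 2022) and seriation (Even et al., 2025). Semidefinite certificates for random tensors were developed by Hopkins et al. (2015) and Barak and Moitra (2016). We combine these tools with MSM to cover all values of $T$.

**Contribution 3.** We determine the optimal polynomial-time risk exponent over $\Theta(T)$ for every $d\ge2$. The upper bounds are unconditional. The computational lower bound assumes the hypergraphic planted clique conjecture.

## 2 Method

Throughout, $\lambda=\sqrt{20\log N}$ and $n$ exceeds a constant depending on $d$. Constants $c,C$ depend only on $d$ and on fixed exponents. We count real arithmetic operations and allow Gaussian sampling.

### 2.1 Masked slice matching

We first split the data. Let $p_a>0$ sum to one, and draw independent tensors $Z_a$ with $\mathcal N(0,\sigma^2/p_a)$ entries. A covariance calculation shows that the tensors
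$$Y+Z_a-\textstyle\sum_{a'}p_{a'}Z_{a'}$$
are independent Gaussian observations of $\theta$ with variances $\sigma^2/p_a$.

The algorithm makes $J$ sweeps through the modes, where $4(4/3)^{J-1}\le n$. By default, $J$ is the largest such integer. For rounds $\ell=1,\dots,dJ$, put
$$\sigma_\ell=3\ell\sigma,\qquad b_\ell=(4/3)^{\lfloor(\ell-1)/d\rfloor},\qquad t_\ell=4\ell^2\lambda\sigma_\ell\, b_\ell^{-d/2}.$$
Round $\ell$ receives three copies $Y_\ell,Y_\ell',Y_\ell''$ with noise level $\sigma_\ell$. Their weights total at most $\pi^2/18$, which leaves a final copy $Y_0$ with noise level at most $2\sigma$.

MSM maintains an affine map $F$ on tensors. It also maintains $n\times n$ matrices $Q_1,\dots,Q_d$, which record how the slices have been mixed. Within a round, subscripts $i,j$ denote slices of the current mode, and $\circ$ is the entrywise product.

**Algorithm 1: Masked slice matching**

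**Input:** $Y$, $\sigma$. **Output:** $\hat\theta$.

1. Split $Y$ as above. Initialize $F$ and every $Q_k$ to the identity.
2. For $\ell=1,\dots,dJ$, work in mode $k=1+((\ell-1)\bmod d)$.
   - Compute the pilot $U=F(Y_\ell)$ and the entrywise masks $w_{ij}=\mathbf 1\{|U_i-U_j|\le t_\ell\}$.
   - Define the candidate slices
$$H_{ij}(y)=w_{ij}\circ\frac{F(y)_i+F(y)_j}{2}+(1-w_{ij})\circ U_i .$$
   - Compute the costs $\hat c_{ij}=\big\langle H_{ij}(Y'_\ell)-(Y'_\ell)_i,\ H_{ij}(Y''_\ell)-(Y''_\ell)_i\big\rangle$.
   - Call a pair $(i,j)$ *admissible* if rows $q_i,q_j$ of $Q_k$ satisfy $\langle q_i,q_j\rangle\le1/(2b_\ell)$. Among permutations $\pi$ with every $(i,\pi(i))$ admissible, choose $\hat\pi$ minimizing $\sum_i\hat c_{i\pi(i)}$.
   - Simultaneously for all $i$, replace $F(\cdot)_i$ by $H_{i\hat\pi(i)}(\cdot)$ and $q_i$ by $(q_i+q_{\hat\pi(i)})/2$.
3. Return $F(Y_0)$, clipped entrywise to $[Y-\lambda\sigma,\,Y+\lambda\sigma]$.

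Admissibility stops us from averaging slices that already share most of their noise. An admissible permutation always exists (Lemma 1). We store $F$ as its list of updates. Each round takes $O(n^{d+1})$ operations for the costs and $O(n^3)$ for the assignment problem, so the total time is $O(n^{d+1}\log n)$.

### 2.2 A projection estimator for small total variation

For small $T$ we use a second estimator. Rescale so that $\sigma=1$, and let $\bar Y$ be the constant tensor equal to the mean of $Y$. For a compact, convex, symmetric set $K$, define
$$\hat\theta_K=Y-\mathrm{Proj}_K(Y-\bar Y).$$

The set $K_0$ consists of the tensors whose average on every nonempty box $S_1\times\dots\times S_d$ has absolute value at most $\lambda(\sum_k|S_k|/\prod_k|S_k|)^{1/2}$. The $S_k$ are arbitrary subsets of $[n]$, so we use $K_0$ only as a statistical benchmark.

For a tractable set, let $m=n^{\lfloor d/2\rfloor}$ and $p=N/m^2\in\{1,n\}$. View a tensor $Z$ as $p$ matrices $Z_a$ of size $m\times m$, with vectorizations $z_a$. For an $m^2\times m^2$ matrix $B$, put $B^\Gamma_{(i,j),(i',j')}=B_{(i,j'),(i',j)}$. Define
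$$K_1=\Big\{Z:\ \|Z\|_\infty\le\lambda,\ \ \sum_a z_az_a^\top+B^\Gamma\preceq24\lambda n^{d/2}I\ \text{ for some }B\succeq0\Big\}.$$
By a Schur complement, projection onto $K_1$ is a bounded semidefinite program of polynomial size. Solving it to inverse-polynomial accuracy suffices for our bounds.

## 3 Theory

We state the guarantee for MSM and its consequences first, and then turn to computational limits. All proofs are in the Appendix.

### 3.1 Guarantees for unknown orders

**Theorem 1.** *Let $d\ge3$. For every $\theta$, Algorithm 1 satisfies*
$$\mathbb E\|\hat\theta-\theta\|^2\le C\sqrt{\log n}\,\Big(\sigma\,\mathrm{TV}^*(\theta)+\sigma^2n^{(d+1)/2}\Big).$$
*For $d=2$ the same bound holds with the first term multiplied by $\log^4n$.*

The canonical scaling satisfies $n^{d-1}\ge n^{(d+1)/2}$ exactly when $d\ge3$. In that case the unknown orders cost only a constant factor.

**Corollary 1.** *Let $d\ge3$, fix $\eta>0$, and suppose $n^{(d+1)/2}\le\tau\le N^{1-\eta}$. The minimax risk over $\Theta(T)$ is of order $\sigma T\sqrt{\log n}$, whether or not the orders are known. Algorithm 1 attains it.*

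The next result lists three settings in which sorting by slice means need not reveal any structure.

**Corollary 2.** *Let $d\ge3$.*

*(a) Let $G_1,\dots,G_d$ be unknown connected graphs on $[n]$. Theorem 1 holds with $\mathrm{TV}^*(\theta)$ replaced by the total variation of $\theta$ on the Cartesian product $G_1\square\cdots\square G_d$.*

*(b) Let $\sigma=1$. Suppose $\theta$ has entries in $[0,1]$, and all its fibers are unimodal after some reordering of the modes. Then the MSE is $O(\sqrt{\log n}/n)$. The minimax MSE of this class is at least $c/n$.*

*(c) Let $\sigma=1$ and $0<\alpha\le1$. Suppose that, after some reordering, $\|\theta^{(k)}_i-\theta^{(k)}_j\|_\infty\le(|i-j|/n)^\alpha$ for all $i,j,k$. With $(4/3)^J\asymp n^{2\alpha/(d+2\alpha)}$, the MSE is*
$$O\big(n^{-2d\alpha/(d+2\alpha)}+n^{-(d-1)/2}\sqrt{\log n}\big).$$

The first term in (c) is the classical minimax rate with known orders. It dominates for all $\alpha\le1$ when $d\ge4$, and for $\alpha<3/4$ when $d=3$.

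### 3.2 Computational limits

**Theorem 2.** *For $d\ge2$ and $\theta\in\Theta(T)$,*
$$\mathbb E\|\hat\theta_{K_1}-\theta\|^2\le C\sigma^2\log^2 n\,\Big(1+\min\{\tau^{d/(d-1)},\ \tau\sqrt n\}\Big).$$
*For $d\ge3$, also $\mathbb E\|\hat\theta_{K_0}-\theta\|^2\le C\sigma^2(1+\tau\log^{3/2}n)$.*

The matching lower bound uses the following standard conjecture (Zhang and Xia, 2018; Luo and Zhang, 2022). For $d=2$ it is the planted clique conjecture.

**Assumption 1 (hypergraphic planted clique).** Under the null hypothesis, each $d$-subset of $v$ vertices is a hyperedge independently with probability $1/2$. Under the alternative, all hyperedges within a uniformly random set of $\kappa_v$ vertices are added. For every $\eta>0$, every sequence $\kappa_v\le v^{1/2-\eta}$ and every randomized polynomial-time test, the sum of the two error probabilities has limit inferior at least $1/2$.

**Theorem 3.** *Let $d\ge2$, $\sigma=1$ and $T=n^\beta$, with $0<\beta\le d$. Every estimator has worst-case risk at least $cn^\beta$ over $\Theta(T)$. Put*
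$$\chi(\beta)=\min\Big\{\frac{\beta d}{d-1},\ \beta+\frac12,\ \frac{d+1}2\Big\}.$$
*Under Assumption 1, for every $\eta>0$, every randomized polynomial-time estimator has worst-case risk at least $n^{\chi(\beta)-\eta}$ for all large $n$.*

Together, the three theorems give the following exponents of $n$ in the risk.

| Range of $\beta$ | Polynomial time ($d\ge2$) | Minimax ($d\ge3$) |
|---|---|---|
| $0<\beta\le(d-1)/2$ | $\beta d/(d-1)$ | $\beta$ |
| $(d-1)/2\le\beta\le d/2$ | $\beta+1/2$ | $\beta$ |
| $d/2\le\beta\le(d+1)/2$ | $(d+1)/2$ | $\beta$ |
| $(d+1)/2\le\beta\le d$ | $\beta$ | $\beta$ |

For matrices at the canonical scaling, the best polynomial-time MSE is therefore $n^{-1/2+o(1)}$, compared with $n^{-1+o(1)}$ for known orders. Under Assumption 1, three is the smallest tensor order for which the known-order rate is efficiently attainable at this scaling.

## 4 Conclusion

For tensors of order at least three, bounded variation alone suffices for efficient minimax estimation under unknown index orders. More generally, under Assumption 1, the computational gap closes at $T/\sigma=n^{(d+1)/2}$. Our analysis uses Gaussian noise of known variance to create independent copies of the data, and we have not optimized constants. Extending MSM to a single observation with general sub-Gaussian noise remains open.

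## Appendix

### A.1 Analysis of masked slice matching

Fix an order of each mode, for the analysis only. In round $\ell$, cut the current mode into consecutive groups with sizes between $4b_\ell$ and $10b_\ell$. This is possible because $\lceil4b_\ell\rceil\le\min\{n,5b_\ell\}$. With $x$ ranging over the entries of a slice, define
$$\delta_{ij}=\sum_x\min\big\{|\theta_i(x)-\theta_j(x)|^2,\ t_\ell|\theta_i(x)-\theta_j(x)|\big\},\qquad \omega_\ell=\sum_{\text{groups }I}|I|\max_{i,j\in I}\delta_{ij}.$$
These quantities are deterministic. Theorem 1 and Corollary 2 follow from one bound.

**Proposition 1.** *For every $d\ge2$ and every permitted $J$,*
$$\mathbb E\|\hat\theta-\theta\|^2\le C\Big(\sum_{\ell=1}^{dJ}\omega_\ell+\sigma^2N(3/4)^{dJ}+\sigma^2n^{(d+1)/2}\sqrt{\log n}\Big).$$

We prove it through three lemmas. They show that the noise contracts, that a good assignment exists, and that the costs are accurate enough to find one.

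**Lemma 1.** *Before round $\ell$, each $Q_k$ is doubly stochastic, with rows of squared norm at most $1/b_\ell$. The linear part $A$ of $F$ satisfies $0\le A\le Q_1\otimes\dots\otimes Q_d$ entrywise. Some admissible permutation maps every group to itself.*

*Proof.* The first two claims hold initially. Suppose they hold before round $\ell$, and write $b=b_\ell$. The numbers $\langle q_i,q_j\rangle$ are nonnegative and sum to one over $j$. Each $i$ therefore has fewer than $2b$ inadmissible partners.

Consider the bipartite graph of admissible pairs between two copies of a group $I$. Its degrees all exceed $|I|-2b\ge|I|/2$, so Hall's theorem gives a perfect matching. Combining the groups gives the required permutation.

An update multiplies $Q_k$ on the left by the average of the identity and a permutation matrix, so $Q_k$ stays doubly stochastic. Each new row satisfies
$$\Big\|\frac{q_i+q_j}2\Big\|^2\le\frac14\Big(\frac1b+\frac1b+\frac1b\Big)=\frac3{4b}.$$
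Every mode is updated once per sweep, which gives the claimed row bound. Finally, each new row of $A$ is either zero or the average of the two corresponding old rows. This preserves the entrywise domination. ∎

It follows that $\|A\|_{\rm op}\le1$ and that every row of $A$ has norm at most $b_\ell^{-d/2}$. After the last round, the squared row norms are at most $(3/4)^{dJ}$.

Now condition on all rounds before $\ell$, and write
$$\phi=F(\theta),\qquad u=\phi-\theta,\qquad\zeta=U-\phi,\qquad\varepsilon=\frac1{4\ell^2},\qquad t=t_\ell.$$
Each entry of $\zeta$ is centered Gaussian with standard deviation at most $\sigma_\ell b_\ell^{-d/2}$. Since $e^{-\lambda^2/2}=N^{-10}$, with probability at least $1-2N^{-9}$ we have
$$\|\zeta\|_\infty\le\varepsilon t. \tag{1}$$
Put $h_{ij}=H_{ij}(\theta)-\theta_i$ and $\mathrm{cost}(\pi)=\sum_i\|h_{i\pi(i)}\|^2$. After the update, $\|F(\theta)-\theta\|^2$ equals $\mathrm{cost}(\hat\pi)$.

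**Lemma 2.** *On the event (1), some admissible permutation $\pi$ satisfies*
$$\mathrm{cost}(\pi)\le(1+129\varepsilon)\|u\|^2+10\,\omega_\ell.$$

*Proof.* Fix $i,j$. Put $w=w_{ij}=w_{ji}$, $D=w\circ(\phi_j-\phi_i)$ and $S=\|u_i\|^2+\|u_j\|^2$. Then
$$h_{ij}=u_i+\tfrac12D+(1-w)\circ\zeta_i,\qquad h_{ji}=u_j-\tfrac12D+(1-w)\circ\zeta_j.$$
By (1) and the definition of $w$, we have $\|D\|_\infty\le2t$. Since $w$ is binary, $\langle D,\phi_j-\phi_i\rangle=\|D\|^2$. Hence
$$\|u_i+\tfrac12D\|^2+\|u_j-\tfrac12D\|^2=S-\tfrac12\|D\|^2+\langle D,\theta_j-\theta_i\rangle\le S+2\delta_{ij}. \tag{2}$$
The last step uses $ay-a^2/2\le\min\{y^2/2,\ 2t|y|\}$ for $|a|\le2t$.

Next we bound the frozen noise. Where $w(x)=0$, (1) gives $|\phi_i(x)-\phi_j(x)|>t/2$. At such an entry, either $|\theta_i(x)-\theta_j(x)|>t/4$ or $|u_i(x)-u_j(x)|>t/4$. There are at most $(16\delta_{ij}+32S)/t^2$ such entries. Thus
$$\|(1-w)\circ\zeta_i\|^2\le\varepsilon^2(16\delta_{ij}+32S),$$
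and the same holds for $\zeta_j$. Combining this with (2) and $\|f+g\|^2\le(1+\varepsilon)\|f\|^2+(2/\varepsilon)\|g\|^2$ gives
$$\|h_{ij}\|^2+\|h_{ji}\|^2\le(1+\varepsilon)(S+2\delta_{ij})+4\varepsilon(16\delta_{ij}+32S)\le(1+129\varepsilon)S+19\delta_{ij}.$$

Let $\pi$ be the permutation from Lemma 1. Summing over the pairs $(i,\pi(i))$ gives
$$\mathrm{cost}(\pi)+\mathrm{cost}(\pi^{-1})\le2(1+129\varepsilon)\|u\|^2+19\,\omega_\ell.$$
Admissibility is symmetric, so $\pi^{-1}$ is admissible too. The cheaper of the two proves the lemma. ∎

**Lemma 3.** *Condition also on $U$. With probability at least $1-CN^{-9}$, there are numbers $s_1,\dots,s_n$ such that, for all $i,j$,*
$$\big|\hat c_{ij}-s_i-\|h_{ij}\|^2\big|\le\varepsilon\|h_{ij}\|^2+\Delta_\ell,$$
*where $\Delta_\ell=17\ell^2\lambda^2\sigma_\ell^2+4\lambda\sigma_\ell^2b_\ell^{-d/2}n^{(d-1)/2}$.*

*Proof.* Write $Y'_\ell=\theta+\sigma_\ell\xi'$. Then $H_{ij}(Y'_\ell)-(Y'_\ell)_i=h_{ij}+\eta'_i+\gamma'_{ij}$, where
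$$\eta'_i=\sigma_\ell\big((A\xi')_i-\xi'_i\big),\qquad \gamma'_{ij}=\sigma_\ell\Big(w_{ij}\circ\frac{(A\xi')_i+(A\xi')_j}2-(A\xi')_i\Big).$$
Each of $\eta'_i$, $\gamma'_{ij}$ and $\eta'_i+\gamma'_{ij}$ is a linear function of $\xi'$ with operator norm at most $2\sigma_\ell$. Each entry of $\gamma'_{ij}$ has standard deviation at most $\sigma_\ell b_\ell^{-d/2}$. By Gaussian concentration, with probability at least $1-N^{-10}$,
$$\|\gamma'_{ij}\|\le\sigma_\ell b_\ell^{-d/2}n^{(d-1)/2}+2\lambda\sigma_\ell. \tag{3}$$
Define $\eta''_i$ and $\gamma''_{ij}$ from $Y''_\ell$ in the same way. They obey the same bounds.

Set $s_i=\langle\eta'_i,\eta''_i\rangle$. Dropping subscripts,
$$\hat c-s-\|h\|^2=\langle h,\eta'+\gamma'+\eta''+\gamma''\rangle+\langle\gamma',\eta''+\gamma''\rangle+\langle\eta',\gamma''\rangle .$$
The first term is centered Gaussian with standard deviation at most $3\sigma_\ell\|h\|$. Given $\xi'$, the second is centered Gaussian with standard deviation at most $2\sigma_\ell\|\gamma'\|$. Given $\xi''$, the third is centered Gaussian with standard deviation at most $2\sigma_\ell\|\gamma''\|$.

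Using (3), outside an event of probability $CN^{-10}$ the sum has absolute value at most
$$3\lambda\sigma_\ell\|h\|+4\lambda\sigma_\ell^2b_\ell^{-d/2}n^{(d-1)/2}+8\lambda^2\sigma_\ell^2.$$
Now use $3\lambda\sigma_\ell\|h\|\le\varepsilon\|h\|^2+9\ell^2\lambda^2\sigma_\ell^2$, and take a union bound over the $n^2\le N$ pairs. ∎

**Proof of Proposition 1.** Let $\mathcal G$ be the event that $\|\xi\|_\infty\le\lambda$ and that (1) and Lemma 3 hold in every round. Then $\mathbb P(\mathcal G^c)\le CN^{-8}$. Let $e_\ell$ be the value of $\|F(\theta)-\theta\|^2$ after round $\ell$, so that $e_0=0$.

The sum $\sum_i s_i$ does not depend on the assignment. On $\mathcal G$, the optimality of $\hat\pi$ and Lemma 3 therefore give
$$(1-\varepsilon)e_\ell\le(1+\varepsilon)\,\mathrm{cost}(\pi)+2n\Delta_\ell$$
for every admissible $\pi$. By Lemma 2,
$$e_\ell\le(1+C\ell^{-2})\,e_{\ell-1}+C(\omega_\ell+n\Delta_\ell).$$
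The product $\prod_\ell(1+C\ell^{-2})$ is bounded, so $e_{dJ}\le C\sum_\ell(\omega_\ell+n\Delta_\ell)$. Since $J\le C\log n$ and $b_\ell$ grows geometrically,
$$\sum_\ell n\Delta_\ell\le C\sigma^2\Big(n\log^6n+\lambda n^{(d+1)/2}\sum_\ell\ell^2b_\ell^{-d/2}\Big)\le C\sigma^2n^{(d+1)/2}\sqrt{\log n}.$$

The copy $Y_0$ is independent of the final map $F$, so Lemma 1 gives
$$\mathbb E\|F(Y_0)-F(\theta)\|^2\le4\sigma^2N(3/4)^{dJ}.$$
On $\mathcal G$ the clipping intervals contain $\theta$, so clipping cannot increase the error. We always have $\|\hat\theta-\theta\|\le\sigma\|\xi\|+\lambda\sigma\sqrt N$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $C\sigma^2$ to the risk. Adding these bounds proves the proposition. ∎

**Proof of Theorem 1.** Choose the orders that attain $\mathrm{TV}^*(\theta)$. For $i,j$ in the same group, $\delta_{ij}\le t_\ell\|\theta_i-\theta_j\|_1$, and this $\ell_1$ distance is at most the variation along the group. Hence
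$$\omega_\ell\le10\,b_\ell t_\ell\,\mathrm{TV}^*(\theta)=120\,\lambda\sigma\,\ell^3b_\ell^{1-d/2}\,\mathrm{TV}^*(\theta).$$
The sum $\sum_\ell\ell^3b_\ell^{1-d/2}$ is bounded for $d\ge3$ and is $O(\log^4n)$ for $d=2$. The default $J$ satisfies $(4/3)^J>n/4$, so $N(3/4)^{dJ}\le4^d$. Apply Proposition 1. ∎

**Proof of Corollary 1.** The upper bound is Theorem 1. Even with known orders, the class contains the $\ell_1$ ball of radius $T/(2d)$. The resulting lower bound on the minimax risk is $c\sigma T\sqrt{1+\log(N/\tau)}$ for $C\sqrt{\log N}\le\tau\le cN$ (Sadhanala et al., 2016, Theorem 2). In the stated range this has order $\sigma T\sqrt{\log n}$. ∎

**Proof of Corollary 2.** (a) We follow Padilla et al. (2018) and Wei et al. (2018). Order mode $k$ by first visits in a depth-first traversal of a spanning tree of $G_k$. The traversal crosses each edge at most twice. By the triangle inequality, the path has length at most
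$$2\sum_{\{i,j\}\in E(G_k)}\|\theta^{(k)}_i-\theta^{(k)}_j\|_1.$$
Summing over $k$ shows that $\mathrm{TV}^*(\theta)$ is at most twice the total variation on the product graph.

(b) There are $dn^{d-1}$ fibers, each with variation at most two, so Theorem 1 gives the upper bound. For the lower bound we use the antichain construction of Han et al. (2019). Some level set of $x_1+\dots+x_d$ has at least $n^{d-1}/d$ points. Set $\theta=0$ below this level and $\theta=1$ above it, and put independent fair bits on it. All fibers are monotone, and each bit contributes a positive constant to the Bayes risk.

(c) Here $\omega_\ell\le N(10b_\ell/n)^{2\alpha}$. With $b=(4/3)^J$, Proposition 1 bounds the MSE by
$$C\big((b/n)^{2\alpha}+b^{-d}+n^{-(d-1)/2}\sqrt{\log n}\big).$$
The stated choice of $J$ balances the first two terms. ∎

### A.2 Proof of Theorem 2

Take $\sigma=1$.

*The noise lies in both sets.* At most $(dn)^s$ boxes have $\sum_k|S_k|=s$. Each violates its constraint with probability at most $2N^{-10s}$. Hence $\mathbb P(\xi\notin K_0)\le CN^{-9}$.

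For $K_1$, view $\xi$ as matrices $\xi_a$ with vectorizations $z_a$, and put $W_a=(z_az_a^\top)^\Gamma$. These matrices are independent and symmetric, with mean $I$. As an operator on $m\times m$ matrices, $W_a$ maps $X$ to $\xi_aX^\top\xi_a$. Thus $\|W_a\|_{\rm op}\le\|\xi_a\|_{\rm op}^2$.

The standard Gaussian matrix bound gives $\mathbb P(\|\xi_a\|_{\rm op}>3\sqrt m)\le e^{-m/2}$. Replace $W_a$ by zero on this event. For large $n$ the truncated matrix has a mean of norm at most $2$, and after centering it has norm at most $11m$.

We use the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3). For a sum of $p$ independent centered symmetric matrices of dimension $m^2$ and norm at most $R$, the top eigenvalue exceeds $x$ with probability at most $m^2e^{-x^2/(8pR^2)}$. Take $R=11m$ and $x=22\lambda m\sqrt p=22\lambda n^{d/2}$. Then, with probability at least $1-CN^{-9}$,
$$B:=24\lambda n^{d/2}I-\sum_aW_a\succeq0.$$
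Since $\sum_az_az_a^\top+B^\Gamma=24\lambda n^{d/2}I$, we conclude that $\mathbb P(\xi\notin K_1)\le CN^{-9}$.

*Box averages in $K_1$.* Let $Z\in K_1$ with certificate $B$, and let $v,v'$ be unit vectors. The matrices $B$ and $B^\Gamma$ have the same quadratic form at $v\otimes v'$. Hence
$$\sum_a(v^\top Z_av')^2\le24\lambda n^{d/2}.$$
Take $v,v'$ to be normalized indicators and apply Cauchy–Schwarz over $a$. The average of $Z$ on a box with $V$ entries then has absolute value at most
$$C\lambda\min\{1,\ n^{d/4}V^{-1/2}\}. \tag{4}$$

*A basic inequality.* Suppose $\xi\in K$, and put $P=\mathrm{Proj}_K(Y-\bar Y)$. Then $\hat\theta_K-\theta=\xi-P$. The projection inequality gives $\|\xi-P\|^2\le\langle\theta-\bar Y,P-\xi\rangle$. For any decomposition $\theta-\bar Y=f+g$, it follows that
$$\|\hat\theta_K-\theta\|^2\le4\sup_{Z\in K}\langle f,Z\rangle+\|g\|^2. \tag{5}$$
Both sets lie in the $\ell_\infty$ ball of radius $\lambda\sqrt d$. The event $\xi\notin K$ therefore contributes $O(1)$ to the risk.

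*A multiscale decomposition.* Put each mode in its optimal order and bisect it repeatedly, as evenly as possible. At depth $j=0,\dots,j_*=\lceil\log_2n\rceil$, the nonempty intervals have lengths in $[a_j/2,2a_j]$, where $a_j=n/2^j$. Let $E_j$ average over products of these intervals. Thus $E_0$ takes the global mean and $E_{j_*}$ is the identity.

On one interval, the $\ell_1$ distance of a vector from its mean is at most the interval's length times the vector's variation. Averaging contracts $\ell_1$, so telescoping over the modes gives $\|\theta-E_j\theta\|_1\le2a_j\tau$. The difference $D_j=(E_j-E_{j-1})\theta$ is constant on the boxes of depth $j$. Hence
$$\|D_j\|_1\le6a_j\tau,\qquad\|D_j\|\le C\tau a_j^{1-d/2},\qquad|\langle D_j,Z\rangle|\le6\tau a_j\|E_jZ\|_\infty. \tag{6}$$

First apply (5) with $f=\sum_{j=1}^{j_*}D_j$ and $g=E_0\theta-\bar Y$, for which $\mathbb E\|g\|^2=1$.

- For $Z\in K_0$ and $d\ge3$, we have $a_j\|E_jZ\|_\infty\le C\lambda a_j^{(3-d)/2}\le C\lambda$. This gives risk at most $C(1+\tau\log^{3/2}n)$.
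- For $Z\in K_1$, (4) gives $a_j\|E_jZ\|_\infty\le C\lambda\min\{a_j,\ n^{d/4}a_j^{1-d/2}\}\le C\lambda\sqrt n$. This gives risk at most $C(1+\tau\sqrt n\log^{3/2}n)$.

Next apply (5) to $K_1$ with $f=\theta-E_j\theta$ and $g=E_j\theta-\bar Y$. By (6), the risk is at most
$$C\big(1+\lambda a_j\tau+\tau^2a_j^{2-d}\log^2n\big).$$
If $1\le\tau\le n^{d-1}$, choose $a_j\asymp\tau^{1/(d-1)}$, which gives $C\tau^{d/(d-1)}\log^2n$. If $\tau<1$, choose $j=j_*$, which gives $C\log^2n$. If $\tau>n^{d-1}$, then $\tau\sqrt n$ is the smaller term in the theorem. ∎

### A.3 Proof of Theorem 3

For the unconditional bound, put independent fair bits on $\lfloor T/(2d)\rfloor$ fixed entries and zeros elsewhere. These tensors lie in $\Theta(T)$, and each bit contributes a positive constant to the Bayes risk.

For the computational bound, choose rational numbers $x,y$ such that
$$0<x<\tfrac12,\qquad0\le y\le x,\qquad y+(d-1)x<\beta,\qquad y+dx>\chi(\beta)-\eta. \tag{7}$$
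If $\beta\le(d-1)/2$, take $y=0$ and $x$ just below $\beta/(d-1)$. Otherwise take $x$ just below $1/2$ and $y$ just below $\min\{x,\ \beta-(d-1)/2\}$. Put $b=n^x$ and $r=\lceil n^y\rceil$.

Suppose that a polynomial-time estimator has worst-case risk at most $R=n^{\chi(\beta)-\eta}$ for infinitely many $n$. We construct a test that contradicts Assumption 1 along this subsequence.

*From one clique to $r$ disjoint boxes.* Take a hypergraph on $dn$ vertices, split into $d$ parts of size $n$. For now, under the alternative, let each vertex join the clique independently with probability $\rho_0=b/n$. Put $\rho=\rho_0/(1+(r-1)\rho_0)$. By (7), $\rho n\sim b$.

Independently give each vertex one of the labels $2,\dots,r$, each with probability $\rho$, and otherwise call it *free*. Define a binary tensor $X$, with one mode for each part, as follows.

- If all $d$ indices are free, copy the corresponding hyperedge indicator.
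- If all $d$ indices share a label in $\{2,\dots,r\}$, set the entry to one.
- Otherwise draw an independent fair bit.

For the analysis, give label $1$ to the free vertices in the clique. Under the alternative, this label has probability $(1-(r-1)\rho)\rho_0=\rho$. The vertex labels are thus independent, and their law is symmetric in $1,\dots,r$. Let $B_a$ be the box whose indices all have label $a$. Given the labels, $X$ equals one on $\bigcup_aB_a$ and consists of independent fair bits elsewhere. Under the null, the same description holds with $B_1$ empty.

*Passing to Gaussian noise.* We use the device of Ma and Wu (2015) and Brennan et al. (2018). Let $\mu=1/\log n$, and let $\varphi_\mu$ be the $\mathcal N(\mu,1)$ density. Replace each one in $X$ by a draw from $\varphi_\mu$. Replace each zero by a draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$, using rejection sampling from $\varphi_0$.

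The function $2\varphi_0-\varphi_\mu$ is negative only beyond $(\log2)/\mu$, so its negative part has mass $n^{-\omega(1)}$. A fair bit is therefore mapped to within total variation distance $n^{-\omega(1)}$ of $\mathcal N(0,1)$. At a cost of $o(1)$ in all probabilities, we may treat the output $\tilde Y$ as Gaussian with mean $\mu\mathbf 1_{\cup_aB_a}$ and identity covariance, given the labels.

Draw an independent standard Gaussian tensor $Z$, and put $Y'=(\tilde Y+Z)/\sqrt2$ and $Y''=(\tilde Y-Z)/\sqrt2$. Given the labels, these are independent unit-variance observations of
$$\theta=\nu\mathbf 1_{\cup_aB_a},\qquad\nu=\mu/\sqrt2.$$

*The test.* Run the estimator on $Y'$. Let $g$ be its output restricted to the entries whose indices are all free. Reject the null if $g\ne0$ and $\langle g,Y''\rangle/\|g\|>\log n$. Under the null, $\theta$ vanishes on these entries. The statistic is then conditionally standard normal, so the type I error tends to zero.

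Under the alternative, let $\mathcal E$ be the event that every label has between $b/2$ and $2b$ vertices in every part. Chernoff bounds give $\mathbb P(\mathcal E)\to1$. On $\mathcal E$, ordering each mode by label shows that
$$\mathrm{TV}^*(\theta)\le2d\,r(2b)^{d-1}\le T$$
for large $n$, by (7). The risk bound therefore applies. The estimator sees only $Y'$, and the joint law of $Y'$, $\mathcal E$ and the boxes is invariant under renaming the labels. Hence
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\hat\theta-\theta\|^2\big]\le R,\qquad\mathbb E\big[\mathbf 1_{\mathcal E}\|(\hat\theta-\theta)\circ\mathbf 1_{B_1}\|^2\big]\le R/r.$$

By (7), $R=o(\nu^2rb^d)$. Markov's inequality and Cauchy–Schwarz now give, with probability tending to one,
$$\langle g,\theta\rangle\ge c\nu^2b^d,\qquad\|g\|\le\|\hat\theta\|\le C\nu\sqrt{rb^d}.$$
The statistic is then conditionally normal with variance one. Its mean is at least $c\nu\sqrt{b^d/r}\ge c\nu\sqrt b$, which grows polynomially in $n$. So the type II error also tends to zero.

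Finally, the planted clique has at most $2db$ vertices with probability tending to one, and it is uniform given its size. By averaging, there is a deterministic sequence of clique sizes, each at most $2dn^x$, on which the same test has vanishing error. Since $x<1/2$, this contradicts Assumption 1. ∎
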